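# Exact Step-Size Tolerances for the Split Equality Variational Inequality Problem in Hilbert Spaces and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the simultaneous projection method for a consistent split equality variational inequality problem with inverse strongly monotone operators, when the two variables use different step sizes $\gamma_n,\delta_n$ from the usual range. Let $\{\varepsilon_n\}$ be positive and nonincreasing. The bound $|\gamma_n/\delta_n-1|\le\varepsilon_n$ guarantees weak convergence in all real Hilbert spaces if and only if $\sum\varepsilon_n^2<\infty$. For the split equality problem, where the operators vanish, the exact condition is $\sum\varepsilon_n^2/n<\infty$. The same conditions characterize strong convergence of the Halpern form of the method for all nonincreasing, nonsummable anchor weights tending to zero. We also find the exact conditions for the weights $(n+1)^{-\sigma}$, $0<\sigma<1$. As an application, the two series determine exactly which nonincreasing relative errors the constant-step proximal point algorithm tolerates, for maximal monotone operators and for subdifferentials respectively. Our unbounded examples are infinite-dimensional.

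**MSC:** 47J25; 47H05; 47H09; 90C25

**Keywords:** split equality variational inequality problem; uncoordinated step sizes; Halpern iteration; inexact proximal point algorithm

## 1. Introduction

The following conventions are used in all sections.

i) $H_1,H_2,H_3$ are real Hilbert spaces, and $C_i\subseteq H_i$ is nonempty, closed and convex for $i=1,2$.

ii) $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators, and $L=\|A\|^2+\|B\|^2$.

iii) $P_C$ is the metric projection onto $C$, "$\rightharpoonup$" denotes weak convergence, and $\Delta z_n=z_{n+1}-z_n$.

iv) A *tolerance* is a nonincreasing sequence of positive numbers. A *Halpern sequence* is a sequence $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose linear image lies in another. Its standard solver is Byrne's CQ algorithm [2]. Moudafi [3] introduced the symmetric version, the *split equality problem* (SEP): find $x\in C_1$ and $y\in C_2$ with $Ax=By$. Simultaneous methods for it and for its fixed point analogue were given by Moudafi and Al-Shemas [4] and by Zhao [5].

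For $F:H\to H$, let $VI(C,F)$ be the set of $x\in C$ such that $\langle Fx,z-x\rangle\ge0$ for all $z\in C$. Chaichuay and Kangtunyakarn [6] introduced the *split equality variational inequality problem* (SEVIP), whose solution set is
$$\Omega=\{(x,y):x\in VI(C_1,F_1),\ y\in VI(C_2,F_2),\ Ax=By\}.$$
The SEP is the case $F_1=F_2=0$. With $T_i=P_{C_i}(I-\lambda_iF_i)$, they studied the case $\gamma_n=\delta_n$ of the following iteration of Halpern type [7]:
$$\begin{cases}u_n=x_n-\gamma_nA^*(Ax_n-By_n),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)T_1u_n,\\ v_n=y_n+\delta_nB^*(Ax_n-By_n),\\ y_{n+1}=\alpha_nv+(1-\alpha_n)T_2v_n.\end{cases}\tag{1.1}$$

We call the data of (1.1) *admissible* if:

- $\Omega\ne\emptyset$, $u,x_1\in C_1$ and $v,y_1\in C_2$;
- $F_i:H_i\to H_i$ is $\beta_i$-inverse strongly monotone, that is, $\langle F_ix-F_iz,x-z\rangle\ge\beta_i\|F_ix-F_iz\|^2$, and $0<\lambda_i<2\beta_i$;
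- $0<\underline\gamma\le\gamma_n,\delta_n\le\overline\gamma$ for all $n$, where $\overline\gamma L<2$.

The attraction of (1.1) is that two agents can run it while sharing only the residual $Ax_n-By_n$. However, the proof in [6] adds one estimate for each agent, and the cross terms cancel only because the step sizes are equal. We ask how much agreement is really needed. Precisely, for which tolerances does
$$|\gamma_n/\delta_n-1|\le\varepsilon_n\quad(n\ge1)\tag{1.2}$$
guarantee convergence?

Unequal steps amount to a variable metric. The theorem of Combettes and Vũ has the following special case.

**Theorem 1.1** (See [8])**.** *Let the data be admissible, with $F_1=F_2=0$ and $\alpha_n\equiv0$. If $\{\gamma_n\}$ and $\{\delta_n\}$ have bounded variation, then $\{(x_n,y_n)\}$ converges weakly to a point of $\Omega$.*

Summability assumptions of this kind are standard for variable metric methods; see also [9]. Condition (1.2) forces the ratio of the steps to have bounded variation only when $\sum\varepsilon_n<\infty$.

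A parallel question concerns relative errors in the proximal point algorithm. Rockafellar [10] took them summable, and Han and He [11] showed that square summability is enough. Solodov and Svaiter [12] allowed constant relative errors by adding a corrective projection.

We prove that the following conditions on the tolerance in (1.2) are necessary and sufficient for convergence for all admissible data.

| Conclusion | SEVIP | SEP |
|---|---|---|
| Weak convergence when $\alpha_n\equiv0$ | $\sum\varepsilon_n^2<\infty$ | $\sum\varepsilon_n^2/n<\infty$ |
| Strong convergence for every nonincreasing Halpern sequence | $\sum\varepsilon_n^2<\infty$ | $\sum\varepsilon_n^2/n<\infty$ |
| Strong convergence for $\alpha_n=(n+1)^{-\sigma}$, $0<\sigma<1$ | $n^\sigma\varepsilon_n^2\to0$ | $\varepsilon_n\to0$ |

Thus a mismatch of order $1/\log n$ is harmless for the SEP, while a mismatch of order $1/\sqrt{n\log n}$ can send the SEVIP iterates to infinity. Section 4 proves the corresponding theorem for the proximal point algorithm. To our knowledge, the necessity of the two series conditions and the sufficiency of $\sum\varepsilon_n^2/n<\infty$ are new in both settings.

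Several ideas are borrowed. The sufficiency of square summability adapts the argument of [11]. Weighting the objective by elapsed time is classical for proximal methods [13]. Prescribing an orbit and then fitting an operator or a function to it is the method of Genel and Lindenstrauss [14] and of Bolte and Pauwels [15]. Driving a curve through infinitely many orthogonal directions by a decreasing height coordinate is the idea of Hundal's example [16]. Our main task is to make such an orbit gain energy from the mismatch while it loses only a summable proportion of its energy.

**Remark 1.2.** Theorem 3.1 of [6] identifies the limit as $(P_{VI(C_1,F_1)}u,P_{VI(C_2,F_2)}v)$. This pair need not lie in $\Omega$: take all spaces and sets equal to $\mathbb R$, $F_i=0$, $A=B=I$, $u=1$ and $v=0$. Theorem 3.1 below shows that the limit for equal steps is $P_\Omega(u,v)$.

## 2. Preliminaries

The first two lemmas are standard. The other two are needed only for the counterexamples.

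**Lemma 2.1** (See [17])**.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$.*

(1) *For $x\in C$, we have $x=P_Cz$ if and only if $\langle z-x,w-x\rangle\le0$ for all $w\in C$.*

(2) *If $F$ is $\beta$-inverse strongly monotone and $0<\lambda<2\beta$, then $T=P_C(I-\lambda F)$ is nonexpansive with fixed point set $VI(C,F)$. There is $c>0$ such that $\|Tz-p\|^2\le\|z-p\|^2-c\|z-Tz\|^2$ for all $z$ and all fixed points $p$.*

(3) *If $T$ is nonexpansive, $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

(4) *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator. If $\mathcal M$ is maximal monotone, then $(I+\mathcal M)^{-1}$ is firmly nonexpansive on $H$, and the graph of $\mathcal M$ is sequentially weak-strong closed.*

**Lemma 2.2** (See [18])**.** *Let $U_n,\pi_n,\eta\ge0$ and $\alpha_n\in[0,1]$, with $\sum\alpha_n=\infty$ and $\sum\pi_n<\infty$. If $U_{n+1}\le(1-\alpha_n)U_n+\eta\alpha_n+\pi_n$ for large $n$, then $\limsup U_n\le\eta$.*

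The next lemma supplies the speed $\mu_n$ of our orbit and the size $e_n$ of the mismatch that it uses.

**Lemma 2.3.** *Let $q\in\{0,1\}$, and let $\{\varepsilon_n\}$ be a tolerance with $\sum\varepsilon_n^2/n^q=\infty$. There are positive nonincreasing null sequences $\{\mu_n\}_{n\ge3}$ and $\{e_n\}_{n\ge3}$ such that $d_n=\mu_n-\mu_{n+1}>0$ and:*

(1) *$\sum n^q\mu_n^2<\infty$, $\sum\mu_ne_n=\infty$, $e_n=o(\varepsilon_n)$ and $\Delta e_n=O(\mu_n)$;*

(2) *$d_n=o(\mu_n)$, $d_{n+1}\sim d_n$ and $\mu_n^3+\mu_n^2e_n+\mu_n|\Delta e_n|=o(d_n)$;*

(3) *if $q=1$, then $n\mu_n$ decreases to $0$ and $d_n\sim\mu_n/n$.*

*Proof.* Let $\varepsilon(\cdot)$ be a positive nonincreasing function on $[1,\infty)$ with $\int\varepsilon^2=\infty$. Put
$$\ell_0(t)=\frac{\varepsilon(t)}{1+\int_1^t\varepsilon^2},\qquad \ell(t)=\int_1^\infty\frac{\ell_0(r)}{t+r}\,dr.$$
Then $\int\ell_0^2<\infty$ and $\int\ell_0\varepsilon=\infty$. The kernel $1/(t+r)$ is bounded on $L^2$ by Hilbert's inequality [19], and $\ell(t)\ge\ell_0(t)(t-1)/(2t)$. Hence
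$$\int\ell^2<\infty,\qquad\int\ell\varepsilon=\infty,\qquad0<-\ell'\le\ell/t,\qquad0<\ell''\le-2\ell'/t.$$
In particular $t\ell(t)^2\to0$.

<u>Case $q=0$.</u> We may assume $\varepsilon_n\le n^{-1/2}$. Indeed, if the monotone series $\sum\min\{\varepsilon_n^2,1/n\}$ converged, its terms would be $o(1/n)$ and so would eventually equal $\varepsilon_n^2$.

Take $\varepsilon(t)=\varepsilon_{\lfloor t\rfloor}$, $m(t)=1/\ell(t)+\sqrt t$ and $\mu_n=1/m(n)$. Then $\mu_n\sim\ell(n)=o(n^{-1/2})$, and
$$\frac1{2\sqrt t}\le m'\le\frac mt,\qquad|m''|\le\frac{2m'}t.$$
Therefore $d_n\sim m'(n)\mu_n^2\sim d_{n+1}$, $d_n=O(\mu_n/n)$ and $\mu_n^2/\sqrt n=O(d_n)$.

<u>Case $q=1$.</u> Take $\varepsilon(t)=\varepsilon_{\lfloor\exp t\rfloor}$ and $\mu_n=\ell(\log n)/n$. The bound on $\ell'$ gives (3), and so $\mu_n^2=o(d_n)$.

In both cases the first two assertions of (2) hold, and
$$\sum n^q\mu_n^2<\infty,\quad\sum\mu_n\varepsilon_n=\infty,\quad\mu_n^3=o(d_n),\quad\mu_n^2\varepsilon_n=O(d_n).$$
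Put $\tilde\varepsilon_n=\varepsilon_n/(1+\sum_{j\le n}\mu_j\varepsilon_j)$. This sequence decreases and is $o(\varepsilon_n)$, and $\sum\mu_n\tilde\varepsilon_n=\infty$ by the Abel–Dini theorem.

Let $s_n=\sum_{3\le j<n}\mu_j$, let $f=\tilde\varepsilon_n$ on $[s_n,s_{n+1})$, and set $e_n=\int_{s_n}^{s_n+1}f$. Then
$$0<e_n\le\tilde\varepsilon_n,\qquad0\le e_n-e_{n+1}\le\mu_n\tilde\varepsilon_n,\qquad\sum\mu_ne_n\ge\int_1^\infty f=\infty.$$
The remaining assertions follow. ∎

Keep these sequences, including $s_n$, and put
$$b_n=n^q\mu_n^2+d_n,\qquad a_n=\mu_ne_n+b_n.$$
Lemma 2.3 gives
$$\sum b_n<\infty,\qquad a_n=o(\mu_n),\qquad\mu_na_n=o(d_n).\tag{2.1}$$

Call a sequence $\{E_n\}$ of scalars or vectors *negligible* if $\|E_n\|=O(a_n)$ and $\|\Delta E_n\|=o(d_n)$. Call it *slow* if it is bounded and $\|\Delta E_n\|=O(\mu_n)$. The sequences $\mu_n^2$, $d_n$, $b_n$ and $\mu_ne_n$ are negligible, as is every sequence that is $o(d_n)$. Negligible sequences are closed under addition, under shifting the index and, by (2.1), under multiplication by slow sequences.

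Let $\mathcal H=L^2(\mathbb R)$. Let $\psi\in\mathcal H$ have norm one, be a positive multiple of $\exp(-1/(1-t^2))$ on $(-1,1)$, and vanish elsewhere. Put $\kappa=\|\psi'\|^2$ and $\psi[s]=\psi(\cdot-s)$. We write $\psi_n$ and $\dot\psi_n$ for this curve and its derivative in $s$ at $s=s_n$.

The function $k(\tau)=\langle\psi[0],\psi[\tau]\rangle$ is smooth and even, vanishes for $\tau\ge2$, and has $k''(0)=-\kappa$. Moreover $\langle\dot\psi_n,\psi_m\rangle=-k'(s_m-s_n)$, and
$$k'(\tau)=\int_0^1|\psi'(t)|\big(\psi(\tau+t)-\psi(\tau-t)\big)\,dt<0\qquad(0<\tau<2).$$

**Lemma 2.4.** *Let $X_n=\psi_n+Y_n$ and $N_n=-\mu_n\dot\psi_n+E_n$ belong to $\mathcal H$, and let $t_n>0$. Assume that for large $n$:*

(H1) *$X_n$ and $N_n$ vanish outside $[s_n-1,s_{n+2}+1]$;*

(H2) *$Y_n=O(\mu_n)$, $\Delta Y_n=O(\mu_n^2+d_n)$, $\{E_n\}$ is negligible, and $t_{n+1}/t_n=1+o(\mu_n)$;*

(H3) *$Q_n:=\langle N_n,X_n\rangle\ge ca_n+3\kappa b_n$ for some fixed $c>0$.*

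*Put $\xi_n=t_nX_n$ and $\nu_n=t_nN_n$. Then there is $n_0$ with the following property.*

(1) *If $q=0$, the set $\{(0,0)\}\cup\{(\xi_n,\nu_n):n\ge n_0\}$ is monotone.*

(2) *If $q=1$, there are $h_n>0$ such that for all $m,n\ge n_0$,*
$$h_n^2\le\langle\nu_n,\xi_n\rangle,\qquad\langle\nu_n,\xi_m-\xi_n\rangle\le h_n(h_m-h_n).\tag{2.2}$$

*Proof.* Write $\tau=|s_m-s_n|$. All estimates are uniform as $\min\{m,n\}\to\infty$. If $\tau\ge3$, then $\langle N_n,X_m\rangle=0$. If $\tau\le3$, then $t_m/t_n=1+o(\tau)$. In general,
$$\langle N_n,X_m\rangle=\mu_nk'(s_m-s_n)-\mu_n\langle\dot\psi_n,Y_m\rangle+\langle E_n,\psi_m\rangle+\langle E_n,Y_m\rangle.\tag{2.3}$$
By (H1), these inner products are integrals over an interval of length at most $(2-\tau)_++o(1)$. The functions $\psi,\psi'$ are bounded, and $\mu_n\mu_m\le a_n+\mu_m^2$. So the Cauchy–Schwarz inequality gives $\tau_0\in(0,2)$ such that
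$$\langle N_n,X_m\rangle\le\mu_nk'(s_m-s_n)+\frac c4(a_n+\mu_m^2)\qquad(\tau\ge\tau_0).\tag{2.4}$$

(1) Monotonicity against $(0,0)$, and for pairs with $\tau\ge3$, follows from $Q_n\ge0$. Let $m<n$ and $\tau\le3$. Put $D=\mu_m-\mu_n$ and $\lambda=t_m/t_n$. We must show that
$$\Theta:=\lambda Q_m+\lambda^{-1}Q_n-\langle N_m,X_n\rangle-\langle N_n,X_m\rangle\ge0.$$
If $\tau\ge\tau_0$, the two inner products have sum at most $Dk'(\tau)+\frac c2(a_m+a_n)$ by (2.4). Then (H3) gives $\Theta\ge0$.

Let $\tau\le\tau_0$. Since $\lambda+\lambda^{-1}\ge2$,
$$\Theta\ge\langle N_m-N_n,X_m-X_n\rangle+(\lambda-1)(Q_m-Q_n).$$
We have $Q_j=-\mu_j\langle\dot\psi_j,Y_j\rangle+\langle E_j,X_j\rangle$, so $\Delta Q_j=o(d_j)$ by (H2) and (2.1). The last term above is therefore $o(D\tau)$. The first term equals
$$-Dk'(\tau)-\langle\mu_m\dot\psi_m-\mu_n\dot\psi_n,Y_m-Y_n\rangle+\langle E_m-E_n,X_m-X_n\rangle.$$
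The last inner product is $o(D)\,O(\tau)$. Both factors of the other one are $O(D+\sum\mu_j^2)$, with sums over $m\le j<n$. Now $D=o(\tau)$, and
$$\Big(\sum\mu_j^2\Big)^2\le\sum\mu_j\sum\mu_j^3=o(D\tau).$$
Hence $\Theta\ge-Dk'(\tau)-o(D\tau)$. This is positive, because $-k'(\tau)/\tau$ has a positive lower bound on $(0,\tau_0]$.

(2) By (H2),
$$\Delta\xi_n=t_n\mu_n(\dot\psi_n+o(1)),\qquad c_n:=-\langle\nu_n,\Delta\xi_n\rangle\sim f_n:=\kappa t_n^2\mu_n^2.$$
Lemma 2.3(3) gives $f_{n+1}/f_n=1-(2+o(1))/n$. Thus $nf_n\to0$ and $-\Delta(nf_n)\sim f_n$, so $\sum_{j\ge n}c_j\sim nf_n$.

We choose $h_n\downarrow0$ such that
$$h_n(h_n-h_{n+1})=c_n.$$
To obtain it, solve backwards from the value $0$ at a large index, taking positive roots, and let that index tend to infinity. These solutions increase with the terminal index. Their squares are at most $2\sum_{j\ge n}c_j$, because
$$h_n^2-h_{n+1}^2=c_n(1+h_{n+1}/h_n).$$
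For the limit sequence, this identity first gives $h_n^2\ge\sum_{j\ge n}c_j$. Hence $1-h_{n+1}/h_n=c_n/h_n^2\to0$. Using it again,
$$h_n^2\sim2\kappa t_n^2n\mu_n^2,\qquad\frac{h_{n+1}}{h_n}=1-\frac{1+o(1)}{2n}.\tag{2.5}$$
By (H3) we get
$$\langle\nu_n,\xi_n\rangle-h_n^2\ge ct_n^2a_n,\tag{2.6}$$
which proves the first inequality of (2.2).

Put $\Gamma_n=\nu_n/h_n$, so that $\Delta h_n=\langle\Gamma_n,\Delta\xi_n\rangle$. Since $\Delta N_n=(\mu_n/n)(\dot\psi_n+o(1))$, formula (2.5) yields
$$\Delta\Gamma_n=\frac{t_n\mu_n}{2nh_n}(\dot\psi_n+o(1)).$$
So there is $\tau_1\in(0,\tau_0)$ such that $\langle\Delta\Gamma_i,\Delta\xi_j\rangle>0$ for large $i,j$ with $|s_i-s_j|\le\tau_1$. The quantity $h_m-h_n-\langle\Gamma_n,\xi_m-\xi_n\rangle$ equals
$$\sum_{n\le i<j<m}\langle\Delta\Gamma_i,\Delta\xi_j\rangle\ \text{ if }m>n,\qquad\sum_{m\le j\le i<n}\langle\Delta\Gamma_i,\Delta\xi_j\rangle\ \text{ if }m<n.$$
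This proves (2.2) for $\tau\le\tau_1$.

For $\tau>\tau_1$, it suffices by (2.6) to prove
$$\langle\nu_n,\xi_m\rangle\le ct_n^2a_n+h_nh_m.\tag{2.7}$$
We may assume $\tau\le3$. If $m>n$ and $\tau\le\tau_0$, then (2.3) gives $\langle N_n,X_m\rangle=\mu_nk'(\tau)+o(\mu_n)<0$. If $m>n$ and $\tau\ge\tau_0$, then (2.4) gives $\langle N_n,X_m\rangle\le ca_n/2$. In both cases (2.7) follows.

Finally let $m<n$. The left side of (2.7) is $O(t_mt_n\mu_n)$, while
$$h_mh_n\sim2\kappa t_mt_n\mu_n\cdot m\mu_m\sqrt{n/m}.$$
Since $j\mu_j$ decreases, $\tau_1\le\tau\le2m\mu_m\log(n/m)$. Therefore
$$m\mu_m\sqrt{n/m}\ge m\mu_m\exp\frac{\tau_1}{4m\mu_m}\to\infty,$$
and (2.7) holds. ∎

## 3. Main Results

We begin with convergence. The theorem allows a drift of bounded variation in addition to the mismatch, so it contains Theorem 1.1.

**Theorem 3.1.** *Let the data be admissible and let $\{\varepsilon_n\}$ be a tolerance. Suppose that $|\gamma_n/\delta_n-\omega_n|\le\varepsilon_n$, where $\omega_n>0$ and $\sum|\Delta\omega_n|<\infty$. Put $\omega=\lim\omega_n$. Consider the conditions:*

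(a) *$\sum\varepsilon_n^2<\infty$;*

(b) *$F_1=F_2=0$, $\sum\varepsilon_n^2/n<\infty$, and $\{\alpha_n\}$ is nonincreasing;*

(c) *$\varepsilon_n^2=o(\alpha_n)$;*

(d) *$F_1=F_2=0$, $\varepsilon_n\to0$, and $\alpha_n=(n+1)^{-\sigma}$ with $0<\sigma\le1$.*

*If $\alpha_n\equiv0$ and (a) or (b) holds, then $\{(x_n,y_n)\}$ converges weakly to a point of $\Omega$. If $\{\alpha_n\}$ is a Halpern sequence and one of (a)–(d) holds, then it converges strongly to the minimizer of $\|x-u\|^2+\omega\|y-v\|^2$ over $\Omega$.*

*Proof.* In every case $\varepsilon_n\to0$, so $\omega>0$. On $H_1\times H_2$ put $\|(x,y)\|_\theta^2=\|x\|^2+\theta\|y\|^2$ and $G(x,y)=Ax-By$. Write
$$w_0=(u,v),\quad w_n=(x_n,y_n),\quad z_n=(u_n,v_n),\quad\bar w_n=(T_1u_n,T_2v_n),$$
$$r_n=Gw_n,\qquad D_n=\|\bar w_n-w_n\|,\qquad R_n=\|r_n\|^2+\|z_n-\bar w_n\|^2.$$
Fix $p\in\Omega$ and put $S_n=\|w_n-p\|_{\omega_n}^2$. The letter $K$ denotes constants independent of $n$ and of the parameter $\eta$ introduced below. Note that $D_n^2\le KR_n$. By Lemma 2.1(3),
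$$R_{n_j}\to0\ \text{ and }\ w_{n_j}\rightharpoonup w\quad\Longrightarrow\quad w\in\Omega.\tag{3.1}$$

<u>Step 1: the basic inequality.</u> For $\theta_n=\gamma_n/\delta_n$, expansion gives
$$\|z_n-p\|_{\theta_n}^2\le\|w_n-p\|_{\theta_n}^2-\gamma_n(2-\overline\gamma L)\|r_n\|^2.$$
By Lemma 2.1(2), there is $c>0$, independent of $p$, with
$$\|\bar w_n-p\|_{\theta_n}^2\le\|w_n-p\|_{\theta_n}^2-cR_n.$$
In particular $\|\bar w_n-p\|^2\le KS_n$. Replacing $\theta_n$ by $\omega_n$ changes the difference of the two squared norms by at most $K\varepsilon_nD_n\sqrt{S_n}$.

Put $I_n=\langle w_0-p,w_{n+1}-p\rangle_{\omega_n}$. Then
$$\|w_{n+1}-p\|_{\omega_n}^2\le(1-\alpha_n)\|\bar w_n-p\|_{\omega_n}^2+2\alpha_nI_n.$$
Hence, for large $n$,
$$S_{n+1}\le(1-\alpha_n)S_n-\frac c2R_n+2\alpha_nI_n+K\varepsilon_nD_n\sqrt{S_n}+K|\Delta\omega_n|(1+S_n).\tag{3.2}$$

<u>Step 2: absorbing the mismatch.</u> Let $0<\eta\le c/8$. We claim that there are $J_n\ge0$, independent of $p$, and summable $\pi_n\ge0$ such that $U_n=S_n+J_n$ satisfies, for large $n$,
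$$U_{n+1}\le(1-\alpha_n)U_n-\frac c4R_n+2\alpha_nI_n+(K\eta\alpha_n+\pi_n)(1+U_n).\tag{3.3}$$
Under (a) or (c), take $J_n=0$ and use $K\varepsilon_nD_n\sqrt{S_n}\le\frac c4R_n+K\varepsilon_n^2S_n$.

Assume (b) or (d). For $w\in C_1\times C_2$, Lemma 2.1(1), applied in each factor, gives
$$\langle r_n,G(\bar w_n-w)\rangle\le-D_n^2/\overline\gamma+D_n\|w_n-w\|/\underline\gamma.$$
With $\phi_n=\|G\bar w_n\|^2$ we also have $\phi_n-\|Gw\|^2\le2\langle r_n,G(\bar w_n-w)\rangle+LD_n^2$. Taking $w=w_n$ and then $w=\bar w_{n-1}$, we obtain constants $c_1,K_1>0$ such that
$$\phi_n\le R_n,\qquad c_1D_n^2\le\Psi_n-\phi_n,\qquad\text{where }\Psi_n=\phi_{n-1}+K_1\|w_n-\bar w_{n-1}\|^2.$$

Define $m_1=1$ and $m_{n+1}=\min\{m_n+1,1/\alpha_n\}$, with $1/0=\infty$. Since $\{\alpha_n\}$ is nonincreasing,
$$m_n\le m_{n+1}\le2m_n,\qquad\alpha_nm_{n+1}\le1,\qquad m_{n+1}-(1-\alpha_n)m_n\le2.$$
Set $J_n=\eta m_n\Psi_n$. Young's inequality and $\|w_{n+1}-\bar w_n\|^2\le K\alpha_n^2(1+S_n)$ give
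$$\begin{aligned}K\varepsilon_nD_n\sqrt{S_n}&\le(1-\alpha_n)\eta m_n(\Psi_n-\phi_n)+\frac{K\varepsilon_n^2}{\eta m_n}S_n\\&\le(1-\alpha_n)J_n-J_{n+1}+2\eta R_n+K\eta\alpha_n(1+S_n)+\frac{K\varepsilon_n^2}{\eta m_n}S_n.\end{aligned}$$

At indices with $m_{n+1}=1/\alpha_n$, we have $\varepsilon_n^2/m_n\le2\varepsilon_n^2\alpha_n=o(\alpha_n)$. Under (d) these are all the indices, since $m_n=n^\sigma$. Under (b), the $j$-th of the remaining indices satisfies $n\ge j$ and $m_n\ge j$. The sum of $\varepsilon_n^2/m_n$ over them is therefore at most $\sum\varepsilon_j^2/j$. Together with (3.2), this proves (3.3).

<u>Step 3: weak convergence.</u> Let $\alpha_n\equiv0$. By (3.3), $R_n\to0$ and $\{U_n\}$ converges for every $p\in\Omega$. So $\{w_n\}$ is bounded, and its weak cluster points lie in $\Omega$ by (3.1).

Let $p,p'$ be two of them. Since $J_n$ does not depend on $p$, subtracting the corresponding sequences $U_n$ shows that $\langle w_n,p-p'\rangle_\omega$ converges. Passing to the two subsequences gives $p=p'$.

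<u>Step 4: strong convergence.</u> Let $p$ be the projection of $w_0$ onto the closed convex set $\Omega$ in the norm $\|\cdot\|_\omega$. Take $\eta$ so small that $K\eta\le1/4$ in (3.3). Since $2I_n\le U_n/4+K$,
$$U_{n+1}\le(1-\alpha_n/2)U_n+K\alpha_n+\pi_n(1+U_n).$$
Thus $1+\max\{U_n,2K\}$ grows by a factor of at most $1+\pi_n$ at each step, and $\{U_n\}$ is bounded.

There is $K_\eta$ such that $I_n\le\eta+K_\eta R_n$ for large $n$. Otherwise $I_{n_j}>\eta+jR_{n_j}$ along a subsequence. Then $R_{n_j}\to0$ and $\Delta w_{n_j}\to0$. Along a further subsequence, $w_{n_j}\rightharpoonup w\in\Omega$ and $I_{n_j}\to\langle w_0-p,w-p\rangle_\omega\le0$, a contradiction.

Eventually $2\alpha_nK_\eta\le c/4$, and (3.3) becomes
$$U_{n+1}\le(1-\alpha_n/2)U_n+K\eta\alpha_n+\pi_n',\qquad\sum\pi_n'<\infty.$$
Lemma 2.2 gives $\limsup S_n\le2K\eta$. Letting $\eta\to0$ completes the proof. ∎

Neither of the series conditions in (a) and (b) can be weakened.

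**Theorem 3.2.** *Let $q\in\{0,1\}$, and let $\{\varepsilon_n\}$ be a tolerance with $\sum\varepsilon_n^2/n^q=\infty$. There are admissible data in separable Hilbert spaces, satisfying (1.2), for which (1.1) with $\alpha_n\equiv0$ has $\|x_n\|\to\infty$. There are also such data for which $\|x_n\|\to\infty$ with some nonincreasing Halpern sequence.*

*In these examples $C_2=H_2$ and $F_2=0$. Moreover $C_1=H_1$ if $q=0$, and $F_1=0$ if $q=1$.*

*Proof.* We use the notation of Section 2.

<u>Step 1: the orbit.</u> Let $P$ be multiplication on $\mathcal H$ by the indicator of $\bigcup_{j\in\mathbb Z}[4j,4j+2]$. Put
$$M=I+P,\qquad\zeta(s)=M^{-1/2}\psi[s],\qquad\chi(s)=\langle P\zeta'(s),\zeta(s)\rangle.$$
Write $\zeta_n,\zeta_n',\zeta_n''$ for the values at $s_n$. The function $\chi$ is smooth and $4$-periodic. It is not identically zero, since $\|P\zeta(1)\|^2=1/2$ and $P\zeta(3)=0$. Let $3c_0>0$ be the mean value of $\chi^2$.

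For a constant $\Lambda$ to be chosen, and for large $n$, define
$$\rho_n=-e_n\chi(s_n),\qquad g_n=\mu_ne_n(\chi(s_n)^2-c_0)-\Lambda b_n,$$
$$V_n=(1+g_n)\zeta_{n+1}-\zeta_n,\qquad W_n=(1+\rho_n)V_n,$$
$$X_n=(1+g_n)(\zeta_{n+1}+2W_{n+1}),\qquad N_n=\zeta_n+2W_n-PW_n-X_n.$$
Take either $\alpha_n\equiv0$ or $\alpha_n=c_0\mu_ne_n$. The latter is, for large $n$, a nonincreasing Halpern sequence. Choose $t_n>0$ with $t_{n+1}=(1-\alpha_n)(1+g_n)t_n$.

The partial sums of $\sum\mu_n(\chi(s_n)^2-3c_0)$ are Riemann sums of a periodic function of mean zero, with total error $O(\sum\mu_n^2)$. They are therefore bounded. By summation by parts, they remain bounded after the monotone factors $e_n$ are inserted. Since $\sum(b_n+g_n^2+\alpha_n^2)<\infty$, it follows that
$$\log t_n\ge c_0\sum_{j<n}\mu_je_j-O(1)\to\infty.\tag{3.4}$$

<u>Step 2: the hypotheses of Lemma 2.4.</u> The sequences $g_n$ and $\rho_n\mu_n$ are negligible, and $\rho_n$ is slow. Taylor's formula and (2.1) give
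$$V_n=\mu_n\zeta_n'+\tfrac12\mu_n^2\zeta_n''+g_n\zeta_n+o(d_n).\tag{3.5}$$
Hence $W_n-\mu_n\zeta_n'$ is negligible, and
$$\Delta W_n=\mu_n^2\zeta_n''-d_n\zeta_n'+o(d_n),\qquad g_nW_{n+1}=o(d_n).$$
The definitions can be rewritten as
$$X_n=\zeta_n+V_n+2(1+g_n)W_{n+1},\qquad N_n=-MV_n-\rho_nPV_n-2\Delta W_n-2g_nW_{n+1}.$$
Therefore $X_n-\zeta_n-3\mu_n\zeta_n'$ is negligible. Also $N_n=-\mu_nM\zeta_n'+E_n$, where
$$E_n=-g_nM\zeta_n-\rho_n\mu_nP\zeta_n'-\rho_ng_nP\zeta_n-\mu_n^2(\tfrac12M+2I)\zeta_n''+2d_n\zeta_n'+o(d_n)$$
is negligible. Using $\langle M\zeta_n,\zeta_n\rangle=1$ and $\langle M\zeta_n',\zeta_n\rangle=0$, we obtain
$$\begin{aligned}\langle N_n,X_n\rangle&\ge-g_n+\mu_ne_n\chi(s_n)^2-K_0(\mu_n^2+d_n)-o(a_n)\\&\ge c_0\mu_ne_n+(\Lambda-K_0)b_n-o(a_n),\end{aligned}$$
where $K_0$ depends only on $\psi$.

Choose $\Lambda=K_0+3\kappa+c_0$. Then $M^{1/2}X_n$, $M^{-1/2}N_n$ and $t_n$ satisfy (H1)–(H3) with $c=c_0/2$. This change of variables preserves every pairing $\langle N_n,X_m\rangle$. So the conclusions of Lemma 2.4 hold for $\xi_n=t_nX_n$ and $\nu_n=t_nN_n$.

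<u>Step 3: the problem.</u> Let $H_1=H_3=\mathcal H\times\mathbb R$ and $H_2=C_2=\mathcal H$. Let $F_2=0$ and $u=0$, $v=0$, and set
$$A(\xi,h)=(P\xi/\sqrt2,h),\qquad By=(Py/\sqrt2,0),\qquad\gamma_n=1,\qquad\delta_n=\frac1{1+\rho_n}.$$
Here $L=3/2$. For large $n$ we have $3/4\le\delta_n\le5/4<2/L$ and $|\gamma_n/\delta_n-1|=|\rho_n|\le\varepsilon_n$.

If $q=0$, extend the monotone set of Lemma 2.4(1) to a maximal monotone operator $\mathcal M$. Put $T_1(\xi,h)=((I+\mathcal M)^{-1}\xi,0)$ and $h_n=0$. This corresponds to $C_1=H_1$, $F_1=I-T_1$ and $\beta_1=\lambda_1=1$.

If $q=1$, put $F_1=0$. Let $C_1$ be the closed convex hull of the origin and the points $(\xi_n,h_n)$, $n\ge n_0$. By (2.2), the vector $(\nu_n,-h_n)$ is normal to $C_1$ at $(\xi_n,h_n)$.

In both cases the origin lies in $\Omega$, and
$$T_1(\xi_n+\nu_n,0)=(\xi_n,h_n).\tag{3.6}$$
Suppose that $y_n=t_nP\zeta_n$ and that the first component of $x_n$ is $t_n(\zeta_n+2W_n)$. Direct substitution gives
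$$u_n=\big(t_n(\zeta_n+2W_n-PW_n),0\big)=(\xi_n+\nu_n,0),$$
$$v_n=t_nP(\zeta_n+V_n)=t_n(1+g_n)P\zeta_{n+1}.$$
By (3.6), $x_{n+1}=(1-\alpha_n)(\xi_n,h_n)$ and $y_{n+1}=t_{n+1}P\zeta_{n+1}$. These have the same form at index $n+1$, and $x_{n+1}\in C_1$.

Start from such a pair at a large index and renumber. Condition (1.2) is preserved because $\{\varepsilon_n\}$ is nonincreasing. Finally, (3.4) gives $\|x_n\|\to\infty$. ∎

For a Halpern sequence prescribed in advance, we use a linear example.

**Theorem 3.3.** *Let $\{\alpha_n\}$ be a Halpern sequence, and put $\Sigma_N=\sum_{n\le N}\alpha_n$. If a tolerance satisfies $\limsup N\varepsilon_N^2/\Sigma_N>0$, then (1.1) is unbounded for some admissible data satisfying (1.2), with $C_i=H_i$ and $F_i$ linear.*

*Proof.* Choose $c>0$ such that $N\varepsilon_N^2\ge c\Sigma_N$ for infinitely many $N$. Fix $\theta\in[3/4,1)$ with $c\ge9600(1-\theta)$. We take zero anchors. By linearity, the anchored iterates are then the unanchored ones multiplied by $\prod_{j<n}(1-\alpha_j)$.

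Consider a cell with $x=(\xi,\zeta)\in\mathbb R^2$, $y\in\mathbb R$, and
$$Ax=\sqrt\theta\,\xi,\qquad By=\sqrt\theta\,y,\qquad T_1=(1-\theta)I+\theta\,\mathrm{Rot}(\mu/\theta),\qquad T_2=I.$$
Here Rot is counterclockwise rotation. The operator $F_1=I-T_1$ is $1/(2\theta)$-inverse strongly monotone, so $\lambda_1=1$ is admissible. Put
$$r=\xi-y,\qquad\mathcal E=\xi^2+\zeta^2+y^2,\qquad e=30(1-\theta)\mu.$$
Use the steps $\gamma=1$ and $\delta=1+e\operatorname{sgn}(ry)$.

Suppose that
$$|2\theta r+\mu\zeta|\le\mu^{3/2}\sqrt{\mathcal E}.\tag{3.7}$$
As $\mu\to0$, one unanchored step gives
$$r^+=(1-2\theta)r-\mu\zeta,\qquad y^+=y+\theta r,\qquad\zeta^+=\zeta+\mu y,$$
each with error $O(\mu^2\sqrt{\mathcal E})$. Thus $2\theta r+\mu\zeta$ is multiplied by $1-2\theta$, up to an error of the same order. Since $\mathcal E^+\sim\mathcal E$, condition (3.7) persists for small $\mu$. Moreover $Z=\sqrt2\,y+i\zeta$ satisfies $|Z|^2\sim\mathcal E$, and its argument $\vartheta$ increases by $(1+o(1))\mu/\sqrt2$.

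The coupling step changes $\mathcal E$ by
$$2\theta e|ry|-2\theta(1-\theta)r^2+O(\mu^3\mathcal E).$$
The map $T_1$ multiplies squared norms by at least $1-2(1-\theta)\mu^2$. Hence
$$\log\frac{\mathcal E^+}{\mathcal E}\ge e\mu\frac{|\sin2\vartheta|}{\sqrt8}-3(1-\theta)\mu^2-o(\mu^2).$$
The mean of $|\sin2\vartheta|/\sqrt8$ exceeds $1/5$. So, if $\mu$ is small and $m\mu$ is large, $m$ steps increase $\log\mathcal E$ by at least
$$\frac{me\mu}{10}=\frac{me^2}{300(1-\theta)}.\tag{3.8}$$

We now choose cells inductively. Suppose that the steps up to time $N_{j-1}$ have been fixed, with $N_0=0$ and $|\delta_n-1|\le(1-\theta)/2$. Take a large $N=N_j\ge2N_{j-1}$ with $N\varepsilon_N^2\ge c\Sigma_N$, and put $e=\frac12\sqrt{c\Sigma_N/N}$. This determines $\mu$ for the $j$-th cell. As $N\to\infty$, we have $\mu\to0$ and $N\mu\to\infty$.

The first $N_{j-1}$ unanchored steps act invertibly on this cell, with inverse bounded uniformly in small $\mu$. So an initial vector of bounded norm reaches $(1,0,1)$, which satisfies (3.7). Choose the steps for $N_{j-1}<n\le N$ by the sign rule above. They satisfy (1.2), since $2e\le\varepsilon_N$.

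By (3.8), these steps increase $\log\mathcal E$ by at least $4\Sigma_N$. For large $N$, anchoring up to time $N$ subtracts at most $3\Sigma_N$. Hence we can choose $N_j$ so that an initial vector of norm $2^{-j}$ has an anchored iterate of norm at least $j$. The Hilbert direct sum of the cells is the required example. ∎

**Theorem 3.4.** *Let $\{\varepsilon_n\}$ be a tolerance. Let $\mathcal D_0$ be the class of admissible data satisfying (1.2), and let $\mathcal D_1$ be its subclass with $F_1=F_2=0$. For $q\in\{0,1\}$, the following are equivalent.*

(1) *$\sum\varepsilon_n^2/n^q<\infty$.*

(2) *For all data in $\mathcal D_q$, iteration (1.1) with $\alpha_n\equiv0$ is bounded.*

(3) *For all data in $\mathcal D_q$, iteration (1.1) with $\alpha_n\equiv0$ converges weakly to a point of $\Omega$.*

(4) *For all data in $\mathcal D_q$ and all nonincreasing Halpern sequences, (1.1) converges strongly to $P_\Omega(u,v)$.*

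*If $\alpha_n=(n+1)^{-\sigma}$ with $0<\sigma<1$, then (1.1) converges strongly for all data in $\mathcal D_0$ if and only if $n^\sigma\varepsilon_n^2\to0$. It does so for all data in $\mathcal D_1$ if and only if $\varepsilon_n\to0$.*

*Proof.* Theorem 3.1 with $\omega_n=1$ gives all the sufficiency statements. Theorem 3.2 shows that each of (2)–(4) implies (1).

Let $\alpha_n=(n+1)^{-\sigma}$. Since $\Sigma_N\le N^{1-\sigma}/(1-\sigma)$, Theorem 3.3 gives necessity for $\mathcal D_0$.

For $\mathcal D_1$, suppose that $\varepsilon_n\ge\varepsilon>0$. Use the example of Remark 1.2 with $\gamma_n=1/2$. If $\gamma_n/\delta_n$ is eventually a constant $\omega\ge1$, Theorem 3.1 gives $x_n\to1/(1+\omega)$. Alternating between $\omega=1$ and $\omega=1+\varepsilon$ on sufficiently long intervals prevents convergence. ∎

**Remark 3.5.** *i*) Theorem 3.4 concerns guarantees valid in all Hilbert spaces. We do not claim that the same conditions are necessary in a fixed finite dimension.

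*ii*) For the SEVIP with the particular weights $\alpha_n=1/(n+1)$, our results leave a logarithmic gap. Convergence is guaranteed if $n\varepsilon_n^2\to0$, and it can fail if $\limsup n\varepsilon_n^2/\log n>0$.

## 4. Application

### 4.1. Split Equality Fixed Point Problem

Given mappings $S^i:H_i\to H_i$, the problem of [4] asks for fixed points $x$ of $S^1$ and $y$ of $S^2$ with $Ax=By$.

**Corollary 4.1.** *Consider consistent problems of this kind with $S^1,S^2$ nonexpansive. Run (1.1) with $T_i=(1-\lambda_i)I+\lambda_iS^i$, where $0<\lambda_i<1$, and with admissible steps satisfying (1.2). All the assertions of Theorem 3.4 about $\mathcal D_0$ hold for this class.*

*Proof.* Take $C_i=H_i$ and $F_i=I-S^i$, which is $1/2$-inverse strongly monotone. This places the class inside $\mathcal D_0$. It contains the examples of Theorem 3.3. It also contains those of Theorem 3.2 for $q=0$, with $S^1=2T_1-I$ and $\lambda_1=1/2$. ∎

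### 4.2. Null Point Problem of Maximal Monotone Operators

Let $\mathcal M$ be a maximal monotone operator with a zero on a real Hilbert space. With a constant proximal parameter absorbed into $\mathcal M$, Rockafellar's relative error criterion [10] reads
$$w_n-w_{n+1}+z_n\in\mathcal Mw_{n+1},\qquad\|z_n\|\le\varepsilon_n\|w_{n+1}-w_n\|.\tag{4.1}$$
The sufficient condition in part (1) below is that of Han and He [11]. We show that it is optimal, and we find the exact condition for convex minimization.

**Theorem 4.2.** *Let $\{\varepsilon_n\}$ be a tolerance.*

(1) *Every sequence satisfying (4.1), for every such $\mathcal M$, converges weakly to a zero of $\mathcal M$ if and only if $\sum\varepsilon_n^2<\infty$.*

(2) *The same conclusion holds for every $\mathcal M=\partial f$, where $f$ is proper, convex and lower semicontinuous and has a minimizer, if and only if $\sum\varepsilon_n^2/n<\infty$.*

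*When the relevant series diverges, there is an example in $L^2(\mathbb R)$ with $\|w_n\|\to\infty$.*

*Proof.* Put $q=0$ in case (1) and $q=1$ in case (2).

<u>Sufficiency.</u> Let $p$ be a zero, $S_n=\|w_n-p\|^2$ and $D_n=\|\Delta w_n\|$. Put $f_n=0$ in case (1), and $f_n=f(w_n)-\min f$ for $n\ge2$ in case (2). Monotonicity, or the subgradient inequality, gives
$$S_{n+1}\le S_n-D_n^2-2f_{n+1}+2\varepsilon_nD_n\sqrt{S_{n+1}}.$$
The last term is at most $n^qD_n^2/2+2\varepsilon_n^2S_{n+1}/n^q$. In case (2) we also have $f_n-f_{n+1}\ge(1-\varepsilon_n)D_n^2\ge D_n^2/2$ for large $n$. In both cases, $U_n=S_n+nf_n$ therefore satisfies
$$(1-2\varepsilon_n^2/n^q)U_{n+1}\le U_n-D_n^2/2$$
for large $n$. So $\{U_n\}$ converges and $D_n\to0$. All weak cluster points are zeros by Lemma 2.1(4). They coincide by the argument in Step 3 of Theorem 3.1.

<u>Necessity.</u> Use the sequences of Section 2, and put
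$$g_n=\mu_ne_n-(4\kappa+1)b_n,\qquad t_{n+1}=(1+g_n)t_n,\qquad w_n=t_n\psi_n,$$
$$X_n=(1+g_n)\psi_{n+1},\qquad N_n=\psi_n-X_n+2\mu_ne_n\psi_n.$$
Then $\|w_n\|=t_n\to\infty$. Expansion (3.5), with $\psi$ in place of $\zeta$, verifies (H2) and gives
$$\langle N_n,X_n\rangle=\mu_ne_n+(4\kappa+1)b_n-\frac\kappa2\mu_n^2+o(a_n).$$
Thus Lemma 2.4 applies. We have $\xi_n=w_{n+1}$ and $\nu_n=w_n-w_{n+1}+z_n$, where $z_n=2\mu_ne_nw_n$. Since $\|\Delta w_n\|\sim\sqrt\kappa\,t_n\mu_n$ and $e_n=o(\varepsilon_n)$, the error bound in (4.1) holds for large $n$.

If $q=0$, let $\mathcal M$ be a maximal monotone extension of the set in Lemma 2.4(1). If $q=1$, define
$$\varphi(w)=\max\Big\{0,\ \sup_{n\ge n_0}\big(h_n+\langle\nu_n/h_n,w-\xi_n\rangle\big)\Big\},\qquad f=\tfrac12\varphi^2.$$
By (2.2), $\varphi(0)=0$, $\varphi(\xi_n)=h_n$ and $\nu_n/h_n\in\partial\varphi(\xi_n)$. Hence $f$ is proper, convex and lower semicontinuous, it is minimized at $0$, and $\nu_n\in\partial f(\xi_n)$. Renumbering from a large index completes the proof. ∎

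## 5. Conclusion

For admissible data and nonincreasing tolerances, we have determined how closely the two step sizes of the split equality iteration must agree in Hilbert spaces. Without an anchor, or uniformly over nonincreasing Halpern sequences, the exact condition is $\sum\varepsilon_n^2<\infty$ for variational inequalities and $\sum\varepsilon_n^2/n<\infty$ for convex sets. The factor $1/n$ comes from the decrease of $\|Ax-By\|^2$, which general inverse strongly monotone operators do not provide. The same two series govern relative errors in the constant-step proximal point algorithm.
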